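\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\N}{\mathrm N}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Forgetting Threshold of Random LoRA Adapters\\ in Self-Attention Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koubbi, Hernandez and Boussard model forgetting in Low-Rank Adaptation (LoRA) by adding independent random low-rank matrices $\Delta V$ to the value matrix of a self-attention particle system. They estimate the representation drift for weak noise and leave strong noise open. We analyze the same discrete model with no smallness condition on the noise. In large dimension $d$, with residual step $1/L$, the overlap of a token with the pretrained direction converges to the inverse partition function of a disordered pinning model. At large depth this limit is positive if $\E\|\Delta V\|_F^2/(dL)$ is below a threshold $\tau_c$, and zero otherwise. For rank $r$ with equal weights, $\tau_c$ exceeds an explicit spectral quantity by a relative amount of exact order $1/(rL)$, and at equal norm a lower rank forgets less. In fixed dimension, the long-run law of the cluster is a Bingham distribution up to $O(1/L)$, uniformly up to infinite noise. These results hold for tightly clustered inputs. The large-depth results hold for every input if the number of tokens is odd and the query--key matrix is positive definite.
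\end{abstract}

\section{Introduction}

LoRA \cite{Hu} fine-tunes a Transformer by adding low-rank matrices to its frozen weights. Large updates erase some of what the pretrained model knew \cite{Bid}. We ask how large an update can be before the pretrained representation is lost, in a model where the question has an exact answer.

\paragraph{Attention as a particle system.}
Tokens passing through attention layers can be seen as interacting particles on a sphere, with depth as time \cite{San,GLPR}. Koubbi, Hernandez and Boussard \cite{KHB} use this picture to study forgetting. Their pretrained dynamics gathers the tokens at the top eigenvector $u_1$ of the value matrix $V$. Forgetting is the displacement of this cluster when every layer receives an independent Gaussian low-rank adapter of amplitude $\eta_L$.

\paragraph{The norm transition.}
Theorem~4.2 of \cite{KHB} concerns inputs close to $u_1$. It states that the adapters average out when $\eta_L\ll\sqrt L$. When $\eta_L=\sqrt L$, the noise parameter $\kappa$ is small and the depth $\ell$ is large, it gives the approximation
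\begin{equation}\label{eq:old}
\E\big[1-\ip{x_i^\ell}{u_1}^2\big]\simeq\sum_{j=2}^d\frac{\kappa}{2(\lambda_1-\lambda_j)+d\kappa},
\end{equation}
where the $\lambda_j$ are the eigenvalues of $V$. (We write it per token, with the observable of the formal version in their appendix.) The regime $\eta_L\gg\sqrt L$ is left open, with the expectation that the tokens may synchronize around a random moving direction. The transition in \cite{KHB} is thus a change of scaling regime, and \eqref{eq:old} has no critical value. We show that a critical value exists in large dimension, and we locate it.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A sharp transition.} For fixed $L$ and fixed rank, we identify the limit law of $\ip{x_i^\ell}{u_1}^2$ as $d\to\infty$. At large depth it vanishes exactly from a threshold $\tau_c$ on (Theorem~\ref{thm:main}).
\item \textbf{The role of the rank.} We bound $\tau_c$ from both sides and prove that it is monotone in the rank. The rank matters even for isotropic adapters (Theorem~\ref{thm:rank}).
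\item \textbf{The strong-noise regime.} In fixed dimension we determine the long-run law of the cluster up to $O(1/L)$, uniformly over $\eta_L\gtrsim\sqrt L$ (Theorem~\ref{thm:fixed}).
\item \textbf{Synchronization at every amplitude.} Clustered inputs synchronize with high probability, with dimension-free constants. For an odd number of tokens and a positive definite query--key matrix, all inputs synchronize almost surely (Theorem~\ref{thm:sync}).
\end{itemize}

\subsection*{Related Work}

\paragraph{Forgetting in LoRA.}
The closest work is \cite{KHB}, whose model we use. Xie and Alanwar \cite{XA} give a threshold for the appearance of new singular directions in one updated matrix. Marchetta et al.\ \cite{Mar} solve the training dynamics of a teacher--student model. Our threshold concerns the accumulation of adapters along the forward pass.

\paragraph{Stochastic Transformers.}
Diffusion limits of random Transformers are derived in \cite{Fed,KGR,Aga}, and synchronization by common noise is studied in \cite{Fed,Aga,ES,Sca}. Fedorov et al.\ \cite{Fed} show that two tokens driven by centered random value matrices can end up antipodal. Scardala et al.\ \cite{Sca} prove local synchronization for a diffusion model by showing that a small power of the token distances is a supermartingale, a method that goes back at least to \cite{BS}. We use this method too. Our estimate is for the discrete layers and is uniform in the size of a step, so it applies where no diffusion approximation is available.

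\paragraph{Spherical models, condensation and pinning.}
The linear overlap profile that we obtain as $L\to\infty$ is the classical one of the spherical model \cite{KTJ}. The Langevin dynamics of that model was solved by reduction to a linear Volterra equation \cite{CD,BDG}, and Liang, Sen and Sur \cite{LSS} found a sharp overlap transition for Langevin dynamics in spiked matrix models. We borrow this reduction. With adapters of finite rank the equation stays random as $d\to\infty$, and its solution is a pinning partition function \cite{Gia}. A closely related recursion is Kingman's selection--mutation model \cite{Kin}. Yuan \cite{Yuan} gave condensation criteria for it with random mutation probabilities and compared it with the deterministic model. Dorsch and Schulz-Baldes \cite{DS} bound the effect of small random perturbations of a diagonal matrix acting on a large sphere.

\section{Setup: Self-Attention with Random Adapters}

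\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\N(y)=y/|y|$. Throughout, $d\ge3$. The value matrix $V\neq0$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal eigenvectors $u_1,\dots,u_d$. The query--key matrix $A\in\R^{d\times d}$ is arbitrary and includes the inverse temperature; Theorem~4.2 of \cite{KHB} takes $A=V$. The residual step is $h=1/L$, and we assume $L\ge\lambda_1$.

\paragraph{Dynamics.}
For $X=(x_1,\dots,x_n)\in(\Sph)^n$ set
\[
m_i(X)=\sum_{j=1}^np_{ij}x_j,\qquad p_{ij}=\frac{e^{\ip{Ax_i}{x_j}}}{\sum_ke^{\ip{Ax_i}{x_k}}}.
\]
Starting from a deterministic input $X^0$, the layers act by
\begin{equation}\label{eq:model}
x_i^{\ell}=\N\Big(x_i^{\ell-1}+\frac1L(V+\Delta V^\ell)\,m_i(X^{\ell-1})\Big),
\qquad
\Delta V^\ell=\frac{\eta_L}{d}\sum_{a=1}^rs_a\,\xi^\ell_a(\zeta^\ell_a)^\top .
\end{equation}
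Here $\eta_L,s_a>0$, and the $\xi_a^\ell,\zeta_a^\ell$ are independent $\mathcal N(0,I_d)$ vectors. This is the adapter law of \cite[Assumption~4.1]{KHB}. The depth $\ell$ is any nonnegative integer and may exceed $L$. We write $D_\ell=\max_{i,j}|x_i^\ell-x_j^\ell|$ for the diameter of the configuration.

\paragraph{Noise parameters.}
The law of the adapters is determined by a noise level and a probability vector:
\[
\tau=\frac{\E\|\Delta V^\ell\|_F^2}{dL}=\frac{\eta_L^2}{dL}\sum_as_a^2,
\qquad
w_a=\frac{s_a^2}{\sum_bs_b^2}.
\]
The parameter of \cite{KHB} is $\kappa=d^{-2}\sum_as_a^2$, so $\tau=d\kappa\eta_L^2/L$. The number $1/|w|^2$ is an effective rank, equal to $r$ when the $s_a$ are equal. Put
\[
\varepsilon=h\tau,\qquad G_\ell=h\Delta V^\ell,\qquad W=\sum_aw_ag_a^2,
\]
with independent standard normal variables $g_a$. Conditioning on the $\zeta_a$ shows that, for each fixed $z\in\R^d$,
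\begin{equation}\label{eq:law}
G_\ell z\overset{\rm law}{=}|z|\sqrt{\varepsilon W/d}\;\xi,\qquad \xi\sim\mathcal N(0,I_d)\text{ independent of }W.
\end{equation}
If all tokens coincide, their common position follows the \emph{one-token chain}
\begin{equation}\label{eq:one}
\tilde x^\ell=\N\big((I+hV+G_\ell)\tilde x^{\ell-1}\big).
\end{equation}
We denote its transition operator by $P$.

\section{Synchronization Under Random Perturbations}\label{sec:sync}

We first show that the tokens synchronize, however large the adapters are. For the global statement we use the following condition.

\begin{assumption}\label{ass:odd}
The number $n$ is odd, and for some $a_0>0$ we have $\|A\|\le1/a_0$ and $\ip{Az}{z}\ge a_0|z|^2$ for all $z$. When $d$ varies, $a_0$ is fixed.
\end{assumption}

\begin{theorem}\label{thm:sync}
There is a universal $c>0$ such that the following holds with
\[
\delta_0^2=\frac{c}{1+\|A\|}\min\Big\{1,\frac{\lambda_d+\tau}{\lambda_1}\Big\},
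\qquad
\nu=c\min\Big\{1,\frac{\lambda_d+\tau}{L}\Big\}.
\]
\begin{enumerate}
\item[(i)] For every $n$ and every input,
\[
\P\big(D_\ell\le\delta_0e^{-\nu\ell}\text{ for all }\ell\ge0\big)\ge1-n(D_0/\delta_0)^{2/5}.
\]
\item[(ii)] Under Assumption~\ref{ass:odd}, for every input there is an almost surely finite $\ell_*$ such that $D_{\ell_*+k}\le\delta_0e^{-\nu k}$ for all $k\ge0$. For fixed $(n,a_0,L,\tau,w)$, the laws of $\ell_*$ form a tight family over all $d,V,A,X^0$.
\end{enumerate}
\end{theorem}

Part (ii) is false for even $n$, since a configuration that is invariant under $x\mapsto-x$ stays invariant. The proof is in Appendix~\ref{app:sync}.

\section{Phase Transition in the Overlap}\label{sec:main}

We measure what remains of the pretrained representation by the overlap $q(x)=\ip{x}{u_1}^2$. The proofs for this section are in Appendix~\ref{app:main}.

\subsection{Sharp Transition With Respect to the Norm}

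\begin{assumption}\label{ass:high}
The dimension $d$ tends to infinity while $n,L,\tau,w,\lambda_1$ and a number $\gap>0$ stay fixed. We have $\lambda_2\le\lambda_1-\gap$, the norm $\|A\|$ is bounded, and $d^{-1}\sum_j\delta_{\lambda_j}$ converges weakly to a measure $\rho$.
\end{assumption}

Let $W_1,W_2,\dots$ be independent copies of $W$, and define, for $j\ge1$,
\[
\theta(\lambda)=\Big(\frac{L+\lambda}{L+\lambda_1}\Big)^2,\qquad
K(j)=\int\theta(\lambda)^{j-1}\rho(d\lambda),\qquad
\omega_j=\frac{L\tau}{(L+\lambda_1)^2}\,W_j .
\]
The pinning partition function with kernel $K$ and weights $\omega_j$ is
\begin{equation}\label{eq:Z}
Z_\ell=1+\sum_{m\ge1}\ \sum_{0=j_0<j_1<\dots<j_m\le\ell}\ \prod_{i=1}^m\omega_{j_i}K(j_i-j_{i-1}),
\qquad Z=\lim_{\ell\to\infty}Z_\ell\in[1,\infty].
\end{equation}
We set $Q(\tau)=\E[1/Z]$, with $1/\infty=0$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:high} hold, and fix a token $i$.
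\begin{enumerate}
\item[(i)] \textbf{Fixed depth.} If $\max_j|x_j^0-u_1|\to0$, then for each fixed $\ell$ the overlap $q(x_i^\ell)$ converges in law to $1/Z_\ell$.
\item[(ii)] \textbf{Large depth.} Let $\ell=\ell_d$ satisfy $\ell/\log d\to\infty$. Suppose that $D_0\to0$, or that Assumption~\ref{ass:odd} holds and the inputs are arbitrary. Then $q(x_i^\ell)$ converges in law to $1/Z$. With neither hypothesis, every continuous $f:[0,1]\to[0,1]$ still satisfies
\[
\limsup_{d\to\infty}\big|\E f(q(x_i^\ell))-\E f(1/Z)\big|\le\limsup_{d\to\infty}n(D_0/\delta_0)^{2/5}.
\]
\item[(iii)] \textbf{Threshold.} There is $\tau_c=\tau_c(L,w,\lambda_1,\rho)\in(0,\infty)$ such that
\[
1/Z>0\ \text{ a.s. if }\tau<\tau_c,\qquad 1/Z=0\ \text{ a.s. if }\tau\ge\tau_c .
\]
The function $Q$ is continuous, and it is strictly decreasing on $(0,\tau_c]$. For $\tau>\tau_c$, the quantity $\ell^{-1}\log Z_\ell$ converges almost surely to a positive constant.
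\end{enumerate}
\end{theorem}

The critical size of an adapter is therefore $\E\|\Delta V\|_F^2=\tau_c\,dL$. Below it, a positive share of each token stays along $u_1$ at arbitrarily large depth. Above it, the limiting overlap $1/Z_\ell$ decays exponentially in the depth. In (ii), $\ell$ must grow with $d$ because inputs orthogonal to $u_1$ are allowed.

\subsection{Location of the Threshold and Role of the Rank}

Define $\tau_*$ by
\begin{equation}\label{eq:taustar}
\frac1{\tau_*}=\int\frac{\rho(d\lambda)}{(\lambda_1-\lambda)\big(2+(\lambda_1+\lambda)/L\big)}.
\end{equation}
Recall that $w'$ \emph{majorizes} $w$ if, after padding with zeros, $w$ is a convex combination of permutations of $w'$.

\begin{theorem}\label{thm:rank}
There are universal constants $c,C>0$ such that the following holds.
\begin{enumerate}
\item[(i)] $\displaystyle c\,\frac{\gap\,|w|^2}{L}\le\frac{\tau_c}{\tau_*}-1\le C\,\frac{\lambda_1|w|^2}{L}$.
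\item[(ii)] For all $\tau>0$, $\displaystyle\ 0\le Q(\tau)-\Big(1-\frac\tau{\tau_*}\Big)_+\le4\Big(\frac{\lambda_1|w|^2}{L}\Big)^{1/3}$.
\item[(iii)] If $w'$ majorizes $w$, then each of $\E[1/Z_\ell]$, $Q(\tau)$ and $\tau_c$ is at least as large for $w'$ as for $w$. In particular, for equal $s_a$ they are nonincreasing in the rank.
\item[(iv)] If $\rho=\delta_\lambda$, then $\tau_c$ is the solution of $\E\log\big((L+\lambda)^2+L\tau_cW\big)=2\log(L+\lambda_1)$.
\end{enumerate}
\end{theorem}

To compare with \eqref{eq:old}, take $\eta_L=\sqrt L$, so that $\tau=d\kappa$. Let $d\to\infty$ and then $L\to\infty$. The mean loss of overlap $1-Q(\tau)$ and the right side of \eqref{eq:old} tend respectively to
\[
\min\Big\{1,\int\frac{\tau\,\rho(d\lambda)}{2(\lambda_1-\lambda)}\Big\}
\qquad\text{and}\qquad
\int\frac{\tau\,\rho(d\lambda)}{2(\lambda_1-\lambda)+\tau}.
\]
They agree to first order in $\tau$. The first reaches $1$ at a finite noise level, while the second never does.

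In \cite{KHB}, forgetting under random adapters is found to be essentially insensitive to the rank. Part (i) quantifies this observation: for equal weights, the rank shifts the threshold by a relative amount of order $1/(rL)$, which is small but nonzero.

\subsection{Fixed Dimension and Strong Noise}

Let $\mathsf B_\tau$ be the Bingham distribution on $\Sph$ with density proportional to $\exp(d\ip{Vx}{x}/\tau)$. Let $\mathcal S=\{D_\ell\to0\}$. By Theorem~\ref{thm:sync}, $\P(\mathcal S)\ge1-n(D_0/\delta_0)^{2/5}$, and $\P(\mathcal S)=1$ under Assumption~\ref{ass:odd}.

\begin{theorem}\label{thm:fixed}
The chain \eqref{eq:one} has a unique invariant law $\pi$. If $\P(\mathcal S)>0$, then the law of $x_i^\ell$ given $\mathcal S$ converges weakly to $\pi$ as $\ell\to\infty$. For $f\in C^\infty(\Sph)$ and $\tau_0>0$ there is $C=C(d,V,f,\tau_0)$ such that
\[
|\pi(f)-\mathsf B_\tau(f)|\le C/L\qquad\text{for all }\tau\ge\tau_0,\ L\ge\lambda_1\text{ and }w .
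\]
\end{theorem}

For $\eta_L=\sqrt L$ and any $\kappa>0$, this replaces \eqref{eq:old} by the mean of $1-q$ under the density proportional to $e^{\ip{Vx}{x}/\kappa}$, with error $O(1/L)$. For fixed $\kappa$ and $\eta_L\gg\sqrt L$, Theorems~\ref{thm:sync} and~\ref{thm:fixed} confirm the picture suggested in \cite{KHB}. On $\mathcal S$ the tokens follow one random direction, and its long-run law is uniform up to $O(1/L+L/\eta_L^2)$ on smooth test functions. No upper bound on $\eta_L$ is needed.

\section{Discussion}

The rank enters the limit only through the fluctuations of $W$, the energy that an adapter injects along a given token. The limiting overlap is convex in each of these energies. A low rank makes them fluctuate more, and so preserves more overlap on average.

Our results concern independent isotropic adapters and make no claim about trained ones. For even $n$ we do not describe the event on which synchronization fails. In fixed dimension we have not revisited the regime $\eta_L\ll\sqrt L$. The large-depth analysis in high dimension uses the spectral gap, and the gapless case is not covered.

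\appendix

\section{General estimates}

For nonzero vectors $a,b$ we have
\begin{equation}\label{eq:norm}
|\N(a)-\N(b)|^2\le\frac{|a-b|^2}{|a||b|},\qquad |\N(a)-\N(b)|\le\frac{2|a-b|}{|b|}.
\end{equation}
The first follows from $|a-b|^2=(|a|-|b|)^2+|a||b||\N(a)-\N(b)|^2$, and the second from the triangle inequality. We write $G$ for a copy of $G_\ell$, a prime for the output of one layer, and $\mathcal F_\ell$ for the $\sigma$-field of the first $\ell$ layers.

\begin{lemma}\label{lem:W}
We have $\E W=1$, $\E(W-1)^2=2|w|^2$, $\E(W-1)^4\le60|w|^4$ and $\P(\frac12\le W\le24)\ge\frac1{24}$. Moreover, $\E W^{-1/4}$ and $\E\log^2W$ are bounded by a universal constant.
\end{lemma}

\begin{proof}
The second and fourth cumulants of $g_a^2$ are $2$ and $48$, which gives the moments. Since $\E W^2\le3$, the Paley--Zygmund inequality gives $\P(W\ge\frac12)\ge\frac1{12}$. Markov's inequality gives $\P(W>24)\le\frac1{24}$. The last claim follows from $\E W=1$ and
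\[
\P(W\le t)\le e\,\E e^{-W/t}=e\prod_a(1+2w_a/t)^{-1/2}\le e(1+2/t)^{-1/2}\le2\sqrt t .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:neg}
There is a universal $c_1\in(0,1]$ such that, for all $v\ne0$ and all $z$,
\[
\E|v+Gz|^{-1/2}\le\big(|v|^2+c_1\varepsilon|z|^2\big)^{-1/4}.
\]
\end{lemma}

\begin{proof}
Let $g(t)=\E|v+\sqrt{t/d}\,\xi|^{-1/2}$. For $d\ge3$ we have $\Delta|y|^{-1/2}=-\frac12(d-\frac52)|y|^{-5/2}$ in the sense of distributions. The heat equation and Jensen's inequality give
\[
g'(t)=-\frac{d-5/2}{4d}\,\E|v+\sqrt{t/d}\,\xi|^{-5/2}\le-\frac{g(t)^5}{24}.
\]
Hence $g(t)\le(|v|^2+t/6)^{-1/4}$. By \eqref{eq:law}, it remains to prove $\E(1+sW)^{-1/4}\le(1+cs)^{-1/4}$ for all $s\ge0$, with $c>0$ universal.

Let $C$ be a universal bound on $\E W^{-1/4}$. For $s\ge2C^4$ the left side is at most $Cs^{-1/4}\le(1+s/(2C^4))^{-1/4}$. For $s\le2C^4$, Lemma~\ref{lem:W} bounds it by
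\[
1-\tfrac1{24}\big(1-(1+s/2)^{-1/4}\big)\le1-c's\le(1+4c's)^{-1/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:couple}
Run \eqref{eq:model} and \eqref{eq:one} with the same adapters, and let $\Sigma_\ell=\sum_i|x_i^\ell-\tilde x^\ell|^{2/5}$. Then $\E[\Sigma_{\ell+1}\mid\mathcal F_\ell]\le n(16+4\varepsilon)^{1/5}\,\Sigma_\ell$.
\end{lemma}

\begin{proof}
Let $a=x_i+(hV+G)m_i$ and $b=(I+hV+G)\tilde x$. Since $m_i$ is a convex combination of the tokens and $h\lambda_1\le1$, we have $\E|a-b|^2\le(4+\varepsilon)\max_j|x_j-\tilde x|^2$. Lemma~\ref{lem:neg} gives $\E|b|^{-1/2}\le1$. By \eqref{eq:norm} and H\"older's inequality,
\[
\E|\N(a)-\N(b)|^{2/5}\le\big(4\,\E|a-b|^2\big)^{1/5}\big(\E|b|^{-1/2}\big)^{4/5}.
\]
Now sum over $i$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:sync}}\label{app:sync}

\subsection{Proof of Theorem~\ref{thm:sync}(i)}

Take $c\le c_1/64$ and a configuration of diameter $D\le\delta_0$. Put $y=h(\lambda_d+\tau)$ and $\vartheta=\|A\|D^2$. By the choice of $\delta_0$,
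\[
D\le\tfrac18,\qquad\vartheta\le c,\qquad h\lambda_1D^2\le cy,\qquad h\lambda_1\vartheta\le cy .
\]
The Jacobian of the map
\begin{equation}\label{eq:soft}
v\mapsto\sum_ke^{\ip{v}{x_k}}x_k\Big/\sum_ke^{\ip{v}{x_k}}
\end{equation}
is the covariance matrix of the tokens under the softmax weights, so its norm is at most $D^2$. Thus $|m_i-m_j|\le\vartheta|x_i-x_j|$. The vectors $b_i=x_i+(hV+G)m_i$ therefore satisfy
\[
\E|b_i-b_j|^2\le\big((1+h\lambda_1\vartheta)^2+\varepsilon\vartheta^2\big)|x_i-x_j|^2\le(1+4cy)|x_i-x_j|^2 .
\]
Next, $|m_i-x_i|\le D$, so $|m_i|\ge\frac12$. By polarization,
\[
\ip{Vm_i}{x_i}\ge\tfrac14\lambda_d|m_i+x_i|^2-\tfrac14\lambda_1D^2\ge\tfrac12\lambda_d-\tfrac14\lambda_1D^2 .
\]
Hence $|x_i+hVm_i|^2+c_1\varepsilon|m_i|^2\ge1+(c_1/4-c)y$. Lemma~\ref{lem:neg} now gives $\E|b_i|^{-1/2}\le(1+c_1y/8)^{-1/4}$. By \eqref{eq:norm} and H\"older's inequality with exponents $5,\frac52,\frac52$,
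\[
\E|x_i'-x_j'|^{2/5}\le\Big(\frac{1+c_1y/16}{1+c_1y/8}\Big)^{1/5}|x_i-x_j|^{2/5}\le e^{-\nu}|x_i-x_j|^{2/5},
\]
after decreasing $c$ if necessary.

Let $S_\ell=\sum_i|x_i^\ell-x_1^\ell|^{2/5}$, so that $D_\ell^{2/5}\le S_\ell\le nD_\ell^{2/5}$. Let $\sigma$ be the first $\ell$ with $D_\ell>\delta_0e^{-\nu\ell}$. Then $e^{\nu(\ell\wedge\sigma)}S_{\ell\wedge\sigma}$ is a nonnegative supermartingale. On $\{\sigma<\infty\}$ its final value is at least $\delta_0^{2/5}e^{3\nu\sigma/5}$. Fatou's lemma gives
\begin{equation}\label{eq:fail}
\E\big[e^{3\nu\sigma/5};\,\sigma<\infty\big]\le n(D_0/\delta_0)^{2/5},
\end{equation}
which implies (i).\qed

\subsection{Proof of Theorem~\ref{thm:sync}(ii)}

In this proof, constants depend only on $(n,a_0,L,\tau,w)$ and on the indicated arguments. The numbers $\delta_0$ and $\nu$ are bounded below by such constants. For a query in the unit ball, every softmax weight is at least $p_0=e^{-2/a_0}/n$. We claim that, for every $\delta>0$,
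\begin{equation}\label{eq:reach}
\inf_{d,V,A,X^0}\P\big(\min_{\ell\le3}D_\ell\le\delta\big)>0 .
\end{equation}

\paragraph{Step 1: a large rank-one update.}
Write $G=e\hat v^\top+G'$, where $e=\N(\xi_1)$ and $\hat v=\sqrt{\varepsilon w_1/d}\,|\xi_1|\zeta_1$. The variables $e,\hat v,G'$ are independent, and $e$ is uniform on the sphere.

Fix a configuration and a vector $v$ with $|v|\le R$. Let $\Pi$ be the projection onto the span of the $m_i$, which has dimension at most $n$. Lemma~\ref{lem:W} with equal weights gives $\P(|\xi_1|^2/d\in[\frac12,24])\ge\frac1{24}$. Hence $|\Pi(\hat v-v)|\le1$ with probability bounded below in terms of $R$. By Markov's inequality, $|G'm_i|\le\sqrt{2n\varepsilon}\,|m_i|$ for all $i$ with probability at least $\frac12$. So there is an event, independent of $e$ and of probability at least $p(R)>0$, on which
\begin{equation}\label{eq:kick}
x_i'=\N\big(x_i+\ip{v}{m_i}e+o_i\big),\qquad|o_i|\le(2+\sqrt{2n\varepsilon})|m_i|\quad\text{for all }i .
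\end{equation}

Call a configuration \emph{$\gamma$-aligned} if some unit vector $v_0$ satisfies $\ip{v_0}{m_i}\ge\gamma$ for all $i$. For such a configuration, take $v=Rv_0$ with $R=R(\gamma,\delta)$ large. Then \eqref{eq:kick} puts all tokens within $\delta/2$ of $e$. It thus suffices to reach an aligned configuration within two layers.

\paragraph{Step 2: two antipodal groups.}
We show that there are $\beta_0,\gamma>0$ with the following property. If every token is within $\beta_0$ of $\{e,-e\}$ for some unit vector $e$, then the configuration is $\gamma$-aligned, or the next one is with probability at least $\frac12$.

If only one sign occurs, the configuration is aligned. Otherwise, first suppose that exactly $k$ tokens equal $e$ and $n-k$ equal $-e$. The attention averages of the two groups are $c_\pm e$, where
\[
c_\pm=\tanh\big(\psi\pm\ip{Ae}{e}\big),\qquad\psi=\tfrac12\log\frac{k}{n-k}.
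\]
Since $n$ is odd, $\psi\neq0$, so $|c_++c_-|$ is bounded below. With $M=hV+G$, the outputs before normalization are $b_\pm=\pm e+c_\pm Me$. Their exterior product is
\[
b_+\wedge b_-=(c_++c_-)\,e\wedge Me .
\]
A centered Gaussian measure gives a ball the most mass when the ball is centered (Anderson's inequality). So \eqref{eq:law} gives $\P(|e\wedge Me|\le t)\le\P(\varepsilon W\chi^2_{d-1}/d\le t^2)$, which tends to $0$ with $t$, uniformly in $d$. Also $\E|Me|^2\le1+\varepsilon$.

Hence, with probability at least $\frac34$, the norms $|b_\pm|$ are bounded above and below and $|\N(b_+)\wedge\N(b_-)|$ is bounded below. Then both $\N(b_\pm)$ have inner product at least some $2\gamma>0$ with $v_0=\N(\N(b_+)+\N(b_-))$.

Moving every token by at most $\beta_0$ moves each $m_i$ by at most $(1+4\|A\|)\beta_0$. It therefore moves each output before normalization by $O(\beta_0)$ in $L^2$. For small $\beta_0$, with probability at least $\frac12$ all new tokens have inner product at least $\gamma$ with $v_0$. So do their convex combinations, as required.

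\paragraph{Step 3: an arbitrary configuration.}
Suppose that the probability in \eqref{eq:reach} tends to $0$ along a sequence of $(d,V,A,X^0)$. Pass to a subsequence along which every $|m_i|$ converges, and let $I$ be the set of indices with limit $0$.

Put $z=x_i-x_j$ and integrate the Jacobian of \eqref{eq:soft} from $Ax_j$ to $Ax_i$. This expresses $\ip{m_i-m_j}{Az}$ as an average of variances of $k\mapsto\ip{Az}{x_k}$. Keeping only the pair $(i,j)$ in each variance gives
\[
\ip{m_i-m_j}{Az}\ge p_0^2\ip{Az}{z}^2\ge p_0^2a_0^2|z|^4 .
\]
So the distances between the tokens in $I$ tend to $0$.

There is a vector $v_1$ with $|v_1|\le8n^{3/2}$ and $|\ip{v_1}{m_i}|\ge|m_i|$ for all $i$. Indeed, $4n$ times a standard Gaussian vector in the span of the $m_i$ has these properties with probability at least $\frac12$. Let $\beta=\min\{\beta_0,p_0/4\}$, and apply \eqref{eq:kick} with $v$ a large fixed multiple of $v_1$. Far enough along the sequence, the tokens outside $I$ land within $\beta$ of $\{e,-e\}$, while those in $I$ move by $o(1)$.

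If $I$ is empty, Step 2 applies. Otherwise fix $j\in I$. With probability at least $\frac12$ we have $\ip{e}{x_j}^2\le\frac23$, independently of the event of Step 1. Let $v_0=\N(x_j-\ip{x_j}{e}e)$. Then $\ip{v_0}{x_i'}\ge-\beta$ for $i\notin I$, and $\ip{v_0}{x_i'}\ge3^{-1/2}-\beta$ for $i\in I$. The new configuration is therefore $(p_0/\sqrt3-\beta)$-aligned.

In both cases the probability in \eqref{eq:reach} stays bounded below. This contradiction proves \eqref{eq:reach}.

\paragraph{Step 4: repeated trials.}
Wait until the diameter is at most $\delta_0(2n)^{-5/2}$. By \eqref{eq:reach} and the Markov property, the waiting time has a uniform geometric tail. Then start a trial, which succeeds if the bound in (i), counted from that time, holds forever. By \eqref{eq:fail}, the trial succeeds with probability at least $\frac12$, and it fails after $k$ or more steps with probability at most $e^{-3\nu k/5}$. After a failure, wait again.

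Let $\ell_*$ be the start of the first successful trial. The number of trials, the waiting times and the durations of the failed trials all have uniform exponential tails. Hence $\ell_*$ is finite and its laws are tight.\qed

\section{Proofs of results in Section~\ref{sec:main}}\label{app:main}

\subsection{The pinning model and proof of Theorem~\ref{thm:main}(iii)}\label{app:pin}

Let $\hat\rho$ be the image of $\rho$ under $\theta$. It is supported in $[\theta(0),\bar\theta]$, where $\bar\theta=\theta(\lambda_1-\gap)<1$ and $\theta(0)\ge\frac14$. On functions of a variable $\theta$, define the positive operators
\[
(T_jf)(\theta)=\theta f(\theta)+\omega_j\int f\,d\hat\rho .
\]
Let $Y_0=1$ and $Y_j=\omega_j\sum_{i<j}Y_iK(j-i)$. By induction, $T_k\cdots T_11=\sum_{j\le k}Y_j\theta^{k-j}$. Expanding the recursion for $Y_j$ gives
\[
Z_k=\sum_{j\le k}Y_j=(T_k\cdots T_11)(1).
\]
Let $U_k=(T_1\cdots T_k1)(\bar\theta)$ and $U_k'=(T_k\cdots T_11)(\bar\theta)$. These are the norms of the two products on $C([0,\bar\theta])$, and they have the same law. We have
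\begin{equation}\label{eq:sandwich}
\prod_{j\le k}\omega_j\le U_k\le\prod_{j\le k}(\bar\theta+\omega_j),
\qquad
U_k'\le Z_k\le1+\sum_{j=1}^k\omega_jU_{j-1}' .
\end{equation}
Operator norms are submultiplicative. By Kingman's subadditive ergodic theorem, both $k^{-1}\log U_k$ and $k^{-1}\log U_k'$ converge almost surely to the finite constant
\[
\Lambda(\tau)=\lim_kk^{-1}\E\log U_k .
\]
Since $U_k$ is a polynomial in $\tau$ with nonnegative coefficients, $\Lambda$ is nondecreasing and convex in $\log\tau$. By \eqref{eq:sandwich}, it is negative for small $\tau$ and positive for large $\tau$. So $\Lambda$ has a unique zero, which we call $\tau_c$.

The next lemma is an analogue of a criterion of Bougerol and Picard \cite{BP} for random matrix recursions. We use that $j^{-1}\log\omega_j\to0$ almost surely, which holds because $\E|\log W|<\infty$.

\begin{lemma}\label{lem:crit}
If $\Lambda(\tau)<0$ then $Z<\infty$ almost surely. If $\P(Z<\infty)>0$ then $\Lambda(\tau)<0$.
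\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:sandwich}. For the second, let $Z^{(i)}$ be $Z$ computed with the weights $(\omega_{i+j})_{j\ge1}$. Splitting \eqref{eq:Z} according to $j_1$ gives
\[
Z^{(i)}=1+\sum_{j\ge1}K(j)\,\omega_{i+j}Z^{(i+j)}\ge\omega_{i+1}Z^{(i+1)} .
\]
So $\{Z^{(0)}<\infty\}\subset\{Z^{(1)}<\infty\}$. These events have equal probability, so by ergodicity of the shift all $Z^{(i)}$ are almost surely finite.

The increments $\log Z^{(i+1)}-\log Z^{(i)}$ are stationary and ergodic, and they are bounded above by the integrable variables $-\log\omega_{i+1}$. By Birkhoff's theorem, $j^{-1}\log Z^{(j)}$ has an almost sure limit. The limit is $0$, because the law of $Z^{(j)}$ does not depend on $j$. Hence the series
\[
f_i(\theta)=\sum_{j\ge1}\theta^{j-1}\omega_{i+j}Z^{(i+j)}
\]
converges on $[0,\bar\theta]$. We have $\int f_i\,d\hat\rho=Z^{(i)}-1$, and therefore
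\[
f_{i-1}=\theta f_i+\omega_iZ^{(i)}=T_if_i+\omega_i .
\]
Put $\gamma_i=\omega_i/f_{i-1}(\bar\theta)\in(0,1)$, a stationary ergodic sequence. Since $f_{i-1}$ is increasing, $T_if_i\le(1-\gamma_i)f_{i-1}$ on $[0,\bar\theta]$. Iterating and using $f_k\ge\omega_{k+1}$, we get
\[
\omega_{k+1}U_k\le(T_1\cdots T_kf_k)(\bar\theta)\le f_0(\bar\theta)\,e^{-(\gamma_1+\dots+\gamma_k)} .
\]
Thus $\Lambda\le-\E\gamma_1<0$.
\end{proof}

This proves the dichotomy in (iii). For almost every $(W_j)$, $Z$ is a power series in $\tau$ with positive coefficients, which converges on $[0,\tau_c)$ and diverges at $\tau_c$. So $1/Z$ is continuous in $\tau$ and strictly decreasing up to $\tau_c$, and the same holds for $Q$. For $\tau>\tau_c$, \eqref{eq:sandwich} gives $k^{-1}\log Z_k\to\Lambda(\tau)>0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}

We first treat the one-token chain. Let $\Gamma=(I+hV)/(1+h\lambda_1)$, so that $\Gamma^2$ has eigenvalues $\theta(\lambda_j)$. Let $\xi_1,\xi_2,\dots$ now denote independent $\mathcal N(0,I_d)$ vectors, independent of the $\omega_k$, and set
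\[
y_0=x\in\Sph,\qquad y_k=\Gamma y_{k-1}+\sqrt{\omega_k/d}\;|y_{k-1}|\,\xi_k .
\]
By \eqref{eq:law}, $(\N(y_k))_k$ has the law of the chain \eqref{eq:one} started at $x$. Also $\E|y_k|^2\le(1+\E\omega_1)^k$. Define
\[
\mu_k=\sum_{j=1}^d\ip{y_k}{u_j}^2\delta_{\theta(\lambda_j)},\qquad
R_k^2=\mu_0(T_1\cdots T_k1),\qquad
\hat Z_k=(T_1\cdots T_k1)(1).
\]
The variable $\hat Z_k$ has the law of $Z_k$. The polynomial $T_1\cdots T_k1$ is monic of degree $k$ with nonnegative coefficients, so
\begin{equation}\label{eq:R}
q(x)\hat Z_k\le R_k^2\le q(x)\hat Z_k+(1-q(x))U_k,\qquad R_k^2\ge4^{-k}.
\end{equation}
Below, $o_{\P}(1)$ denotes a term that tends to $0$ in probability as $d\to\infty$, uniformly in $x$.

\begin{lemma}\label{lem:finite}
For fixed $k$, we have $|y_k|^2=R_k^2+o_{\P}(1)$ and $q(\N(y_k))=q(x)/R_k^2+o_{\P}(1)$.
\end{lemma}

\begin{proof}
For a monomial $f$, expanding $\mu_k(f)=\ip{f(\Gamma^2)y_k}{y_k}$ gives
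\[
\mu_k(f)=\mu_{k-1}(\theta f)+2\sqrt{\frac{\omega_k}{d}}\,|y_{k-1}|\ip{f(\Gamma^2)\Gamma y_{k-1}}{\xi_k}+\omega_k|y_{k-1}|^2\,\frac{\ip{f(\Gamma^2)\xi_k}{\xi_k}}d .
\]
The middle term is $o_{\P}(1)$. The last fraction has variance at most $2/d$, and its mean tends to $\int f\,d\hat\rho$. Hence $\mu_k(f)=\mu_{k-1}(T_kf)+o_{\P}(1)$.

By linearity, this also holds for random polynomials of bounded degree with tight coefficients. Applying it $k$ times, starting from $f=1$, gives the first claim. The second follows from $\ip{y_k}{u_1}=\ip{x}{u_1}+o_{\P}(1)$ and $R_k^2\ge4^{-k}$.
\end{proof}

Taking $x=u_1$ and using Lemma~\ref{lem:couple} proves part (i). At large depth, we must also show that below the threshold the chain does not stay near the equator $\{q=0\}$.

\begin{lemma}\label{lem:drift}
Let $\tau<\tau_c$. There are $s>0$, $k\ge1$ and $C<\infty$ such that, for all large $d$, the function $H(x)=(q(x)+1/d)^{-s}$ satisfies $P^kH\le H/2+C$.
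\end{lemma}

\begin{proof}
Choose $k_0$ with $\E\log U_{k_0}<0$, and then $s\in(0,\frac1{16}]$ with $\E U_{k_0}^{2s}<1$. By submultiplicativity, $\E U_k^{2s}\to0$ along the multiples of $k_0$.

Let $a_k=\sqrt d\,\ip{y_k}{u_1}$ and $g_i=\ip{\xi_i}{u_1}$, and write $a=\sqrt d\,\ip{x}{u_1}$. Then
\[
a_k=a+\sum_{i=1}^k\sqrt{\omega_i}\,|y_{i-1}|\,g_i .
\]
Put $J=|a_k|/\sqrt{1+a^2}$. We have $H(\N(y_k))/H(x)\le|y_k|^{2s}J^{-2s}$, so
\begin{equation}\label{eq:CS}
P^kH(x)/H(x)\le\big(\E|y_k|^{4s}\big)^{1/2}\big(\E J^{-4s}\big)^{1/2}.
\end{equation}

For a standard normal $g$, the probability that $|t+\sigma g|\le u\sqrt{t^2+\sigma^2}$ is at most a universal multiple of $u$. So there is a universal $C_2$ with
\begin{equation}\label{eq:small}
\E|t+\sigma g|^{-p}\le C_2(t^2+\sigma^2)^{-p/2}\qquad(0<p\le\tfrac12).
\end{equation}
Let $C_3=C_2\,\E\min\{1,\omega_1\}^{-1/4}$, which is finite by Lemma~\ref{lem:W}. Apply \eqref{eq:small} conditionally at steps $k,k-1,\dots,1$, keeping the variance only at step $1$. This gives $\E J^{-1/2}\le C_2^{k-1}C_3$. In particular, for fixed $k$ the ratio \eqref{eq:CS} is bounded uniformly in $x$ and $d$.

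We now remove the factor $C_2^{k-1}$ in the limit $d\to\infty$. Define $\tilde J$ like $J$, with $|y_{i-1}|$ replaced by $R_{i-1}$. The $R_i$ depend only on $x$ and the $\omega_j$, and $R_0=1$. Given the $\omega_j$, the sum in $\tilde J$ is therefore Gaussian with variance at least $\omega_1$. So $\E\tilde J^{-p}\le C_3$ for $0<p\le\frac12$.

By Lemma~\ref{lem:finite}, $J-\tilde J=o_{\P}(1)$. Both $J^{-4s}$ and $\tilde J^{-4s}$ are bounded in $L^2$. Their difference thus tends to $0$ in probability and in $L^1$, and
\[
\limsup_{d\to\infty}\ \sup_x\E J^{-4s}\le C_3 .
\]

Fix $k$ with $C_3\,\E U_k^{2s}<\frac14$. Consider any sequence with $d\to\infty$ and $q(x)\to0$. Lemma~\ref{lem:finite}, \eqref{eq:R} and uniform integrability give $\limsup\E|y_k|^{4s}\le\E U_k^{2s}$. So the upper limit of \eqref{eq:CS} along the sequence is less than $\frac12$. Hence there is $\gamma>0$ such that $P^kH\le H/2$ on $\{q\le\gamma\}$ for all large $d$. On $\{q>\gamma\}$ we have $H\le\gamma^{-s}$, so $P^kH$ is bounded there.
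\end{proof}

\begin{lemma}\label{lem:long}
If $\ell/\log d\to\infty$, then $q(\tilde x^\ell)$ converges in law to $1/Z$, uniformly in $\tilde x^0$.
\end{lemma}

\begin{proof}
Fix $j$ and apply Lemma~\ref{lem:finite} and \eqref{eq:R} to the last $j$ steps. With $\hat Z_j,U_j$ built from those steps,
\[
\frac1{\hat Z_j+U_j/q(\tilde x^{\ell-j})}+o_{\P}(1)\le q(\tilde x^\ell)\le\frac1{\hat Z_j}+o_{\P}(1).
\]
If $\tau\ge\tau_c$, then $1/\hat Z_j\to0$ in probability as $j\to\infty$, and the upper bound suffices.

Let $\tau<\tau_c$. Since $H\le d^s$, Lemma~\ref{lem:drift} gives
\[
\E H(\tilde x^{\ell-j})\le2^{-\lfloor(\ell-j)/k\rfloor}d^s+2C .
\]
So $\limsup_d\P(q(\tilde x^{\ell-j})\le\gamma)\le2C\gamma^s$ for every $\gamma>0$ and every $j$. As $j\to\infty$, $U_j\to0$ in probability and $1/\hat Z_j\to1/Z$ in law. Let $d\to\infty$, then $j\to\infty$, then $\gamma\to0$.
\end{proof}

We now prove part (ii). Let $b=\lfloor\sqrt{\ell\log d}\rfloor$, so that $b/\log d\to\infty$ and $b=o(\ell)$. Let $\nu_0=c\min\{1,\tau/L\}\le\nu$, and consider the event
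\[
\mathcal E=\{D_{\ell-b}\le e^{-\nu_0\ell/2}\}\in\mathcal F_{\ell-b}.
\]
By Theorem~\ref{thm:sync}(i), $\P(\mathcal E^c)\le n(D_0/\delta_0)^{2/5}$ for large $d$. Under Assumption~\ref{ass:odd}, the tightness in Theorem~\ref{thm:sync}(ii) gives $\P(\mathcal E^c)\to0$.

Start the one-token chain at time $\ell-b$ from $x_1^{\ell-b}$, with the same adapters. On $\mathcal E$, Lemma~\ref{lem:couple} gives
\[
\E\big[|x_i^\ell-\tilde x^\ell|^{2/5}\mid\mathcal F_{\ell-b}\big]\le e^{O(b)}\,n\,e^{-\nu_0\ell/5}\longrightarrow0 .
\]
By Lemma~\ref{lem:long}, applied over $b$ steps, $\E[f(q(x_i^\ell))\mid\mathcal F_{\ell-b}]\to\E f(1/Z)$ uniformly on $\mathcal E$. The complement of $\mathcal E$ contributes an error of at most $\P(\mathcal E^c)$. This proves all claims in (ii).\qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Put $t=\tau/\tau_*$, $\bar\omega=\E\omega_1$ and $\varphi(\theta)=1/(1-\theta)$. Definition \eqref{eq:taustar} says that
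\begin{equation}\label{eq:ann}
\bar\omega\int\varphi\,d\hat\rho=\bar\omega\sum_{j\ge1}K(j)=t .
\end{equation}
On $[\theta(0),\bar\theta]$, the function $1/\varphi$ takes values in the interval $\mathcal I=[1-\bar\theta,1-\theta(0)]$. This interval is contained in $[\gap/(2L),\,2\lambda_1/L]\cap(0,1)$.

\paragraph{Part (i).}
By \eqref{eq:ann}, $T_k\varphi=\varphi+tW_k-1$. So $\Phi_k=(T_1\cdots T_k\varphi)(\bar\theta)$ satisfies
\[
\Phi_k=\Phi_{k-1}\big(1+\alpha_k(tW_k-1)\big),\qquad\alpha_k=U_{k-1}/\Phi_{k-1}.
\]
The functional $f\mapsto(T_1\cdots T_{k-1}f)(\bar\theta)$ is a positive measure on $[\theta(0),\bar\theta]$, so $\alpha_k\in\mathcal I$. Also, $\alpha_k$ is independent of $W_k$. With $F(\alpha)=\E\log(1-\alpha+\alpha tW)$, it follows that
\[
\Lambda(\tau)=\lim_k\frac1k\E\log\Phi_k=\lim_k\frac1k\sum_{j=1}^k\E F(\alpha_j)\in\big[\min_{\mathcal I}F,\ \max_{\mathcal I}F\big].
\]
Take $\tau=\tau_c$. By continuity, $F(\alpha)=0$ for some $\alpha\in\mathcal I$. Strict Jensen's inequality gives $t>1$. Concavity of the logarithm gives $0=F(\alpha)\ge\alpha\,\E\log(tW)$, so $t\le e^{-\E\log W}\le C$ by Lemma~\ref{lem:W}.

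Below, $\asymp$ means equality up to universal constant factors. Put $m=1+\alpha(t-1)\in(1,t]$, $\beta=\alpha t/m\le1$ and $X=W-1$. Then $\beta\asymp\alpha$, $\log m\asymp\alpha(t-1)$, and $1-\alpha+\alpha tW=m(1+\beta X)$. The equation $F(\alpha)=0$ becomes
\[
\log m=\E\big[\beta X-\log(1+\beta X)\big]=\beta^2\,\E\Big[X^2\int_0^1\frac{u\,du}{1+u\beta X}\Big].
\]
The integral is at least $1/(2+2|X|)$. It is at most $1$ if $W\ge\frac12$, and at most $\int_0^1(1+uX)^{-1}du\le2|\log W|$ otherwise. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:W},
\[
\E\frac{X^2}{1+|X|}\ge\frac{(\E X^2)^2}{\E[X^2(1+|X|)]}\ge c|w|^2,
\qquad
\E\big[X^2(1+2|\log W|)\big]\le C|w|^2 .
\]
Hence $\alpha(t-1)\asymp\alpha^2|w|^2$, that is, $t-1\asymp\alpha|w|^2$. Since $\alpha\in\mathcal I$, this proves (i).

\paragraph{Part (ii).}
We use the first and second moments, as is usual for pinning models \cite{Gia}. Let $t<1$ and $\chi=\lambda_1|w|^2/L$. By \eqref{eq:Z} and \eqref{eq:ann}, $\E Z=1/(1-t)$. Jensen's inequality gives $Q\ge1-t$.

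For the upper bound, reveal $W_k,\dots,W_1$ in this order. This gives the orthogonal decomposition
\[
Z_k-\E Z_k=\sum_{j=1}^k(\E Y_j)(W_j-1)Z^{(j)}_{k-j},
\]
where $Z^{(j)}_{k-j}$ is $Z_{k-j}$ computed with $\omega_{j+1},\dots,\omega_k$. We have $\sum_{j\ge0}\E Y_j=1/(1-t)$. Since $K\le1$, also $\E Y_j\le\bar\omega/(1-t)$ for $j\ge1$. By \eqref{eq:ann}, $\bar\omega\le2\lambda_1/L$. Thus
\[
\Var Z_k\le\frac{4\chi}{(1-t)^2}\,\E Z_k^2 .
\]
If $(1-t)^2\ge8\chi$, this gives $\Var Z_k\le8\chi(1-t)^{-2}(\E Z_k)^2$. Since $Z_k\ge1$,
\[
\E\frac1{Z_k}-\frac1{\E Z_k}=\E\frac{(Z_k-\E Z_k)^2}{Z_k(\E Z_k)^2}\le\frac{8\chi}{(1-t)^2}.
\]
So $Q\le1-t+8\chi(1-t)^{-2}$, a bound that is trivial if $(1-t)^2<8\chi$. We may assume $2\chi^{1/3}<1$. For $t\le1-2\chi^{1/3}$ the bound gives $Q\le1-t+2\chi^{1/3}$. For larger $t$, monotonicity of $Q$ gives $Q\le4\chi^{1/3}$.

\paragraph{Part (iii).}
Let $W'=\sum_aw_a'g_a^2$. The $g_a^2$ are exchangeable, so Jensen's inequality gives $\E f(W)\le\E f(W')$ for every bounded convex $f$ on $[0,\infty)$. This is the argument of \cite{MP}. The partition function $Z_\ell\ge1$ is affine in each $W_j$, so $1/Z_\ell$ is convex in each $W_j$. Replacing the $W_j$ one at a time proves the claim for $\E[1/Z_\ell]$. Letting $\ell\to\infty$ gives it for $Q$, and hence for $\tau_c=\sup\{\tau:Q(\tau)>0\}$.

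\paragraph{Part (iv).}
Appendix~\ref{app:pin} uses only that $\bar\theta<1$ bounds the support of $\hat\rho$. For $\rho=\delta_\lambda$ we may take $\bar\theta=\theta(\lambda)$. Then $U_k=\prod_{j\le k}(\bar\theta+\omega_j)$ and $\Lambda=\E\log(\theta(\lambda)+\omega_1)$. The stated equation is $\Lambda(\tau_c)=0$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

\paragraph{Convergence to $\pi$.}
For fixed parameters, \eqref{eq:law} shows that $P$ has a transition density bounded below. By Doeblin's theorem, $\pi$ exists and is unique, and $P^kf\to\pi(f)$ uniformly for continuous $f$.

Fix $k$ and let $\ell\to\infty$. Since $\P(\mathcal S\mid\mathcal F_{\ell-k})\to\mathbf 1_{\mathcal S}$ in $L^1$,
\[
\E[f(x_i^\ell)\mathbf 1_{\mathcal S}]
=\E\big[\E[f(x_i^\ell)\mid\mathcal F_{\ell-k}]\,\mathbf 1_{\mathcal S}\big]+o(1)
=\E\big[P^kf(x_1^{\ell-k})\mathbf 1_{\mathcal S}\big]+o(1).
\]
The second equality uses Lemma~\ref{lem:couple} and $D_{\ell-k}\to0$ on $\mathcal S$. Now let $k\to\infty$.

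\medskip
We compare $\pi$ with $\mathsf B_\tau$ through a Poisson equation, as in \cite{MST}. That method alone leaves an error of order $\varepsilon$. We remove it by using that pure noise preserves the uniform measure exactly. From now on, constants depend only on $d,V,f,\tau_0$. Let $\Xi=\sqrt{W/d}\,\xi$ and $\hat\varepsilon=\min\{\varepsilon,1\}$, and define the pure-noise kernel $P_0g(x)=\E g(\N(x+\sqrt\varepsilon\,\Xi))$.

\paragraph{Step 1: expansions.}
For smooth $g$, let $\hat g=g\circ\N$. Then $|D^j\hat g(y)|\le C\|g\|_{C^j}|y|^{-j}$, and
\[
Pg(x)-P_0g(x)=h\int_0^1\E\ip{\nabla\hat g(x+uhVx+\sqrt\varepsilon\,\Xi)}{Vx}\,du,
\]
where $1\le|x+uhVx|\le2$.

For $|y|\ge1$ we have $\E|y+\sqrt\varepsilon\,\Xi|^{-2}\le C$. Indeed, isotropic Gaussian densities centered at $y$ are uniformly bounded on the ball of radius $\frac12$ about $0$, and $|\cdot|^{-2}$ is integrable there. Hence, for all $\varepsilon$,
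\begin{equation}\label{eq:first}
|Pg-P_0g|\le Ch\|g\|_{C^1}.
\end{equation}

For $1\le|y|\le2$, the first-order Taylor remainder of $\nabla\hat g(y+v)$ is at most $C\|g\|_{C^3}|v|^2(1+|y+v|^{-1})$. The third-order remainder of $\hat g(x+v)$ is at most $C\|g\|_{C^4}|v|^4$. Both bounds follow from Taylor's formula if $|v|\le\frac12$, and from bounding each term otherwise. The vector $\Xi$ is symmetric, with covariance $I/d$ and bounded fourth moment. So for $\varepsilon\le1$,
\begin{equation}\label{eq:second}
Pg=P_0g+h\ip{Vx}{\nabla g}+O\big((h^2+h\varepsilon)\|g\|_{C^3}\big),
\qquad
P_0g=g+\frac\varepsilon{2d}\Delta g+\varepsilon^2\mathcal Rg,
\end{equation}
with $\|\mathcal Rg\|_\infty\le C\|g\|_{C^4}$. Here $\nabla$ and $\Delta$ are taken on the sphere.

The kernel $P_0$ commutes with orthogonal maps. It therefore preserves the uniform measure and acts as a scalar on each space of spherical harmonics. So $\mathcal Rg$ has mean zero for the uniform measure, and $\mathcal R$ commutes with $\Delta$. In particular, $\|\mathcal Rg\|_{H^{2d}}\le C\|g\|_{C^{2d+4}}$.

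\paragraph{Step 2: the spectral gap of $P_0$.}
Let $u=\sqrt{\hat\varepsilon}/2$. By Lemma~\ref{lem:W}, the density of $x+\sqrt\varepsilon\,\Xi$ is at least $c\varepsilon^{-d/2}$ within distance $2\sqrt\varepsilon$ of $x$. Integrate over radii in $[1,1+\sqrt\varepsilon]$. This shows that $P_0(x,\cdot)$ has density at least $cu^{1-d}$ within angle $2u$ of $x$. So the angle $\phi$ of a jump has density at least $c/u$ on $[u,2u]$.

Let $(x,e)$ be a uniform orthonormal pair, and define the $2\pi$-periodic function
\[
\mathcal D(\phi)=\E|g(x)-g(x\cos\phi+e\sin\phi)|^2 .
\]
Rotating the pair in its own plane preserves its law, so the triangle inequality gives $\mathcal D(m\phi)\le m^2\mathcal D(\phi)$ for integers $m$. With $m=\lceil2\pi/u\rceil$,
\[
\ip{g-P_0g}{g}_{L^2}=\tfrac12\E\mathcal D(\phi)\ge\frac c{um^2}\int_u^{2u}\mathcal D(m\phi)\,d\phi\ge cu^2\int_0^\pi\mathcal D(\phi)\,d\phi\ge c\hat\varepsilon\,\Var(g).
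\]
The last inequality holds because $2\Var(g)$ is the average of $\mathcal D$ against a density proportional to $\sin^{d-2}\phi$. So the eigenvalues of $I-P_0$ on nonconstant harmonics are at least $c\hat\varepsilon$.

Let $\psi$ be smooth with uniform mean zero, and let $g=(I-P_0)^{-1}\psi$. By the Sobolev embedding, $\|g\|_{C^1}\le C\|\psi\|_{H^{2d}}/\hat\varepsilon$. Invariance of $\pi$ gives $\pi(\psi)=\pi(Pg-P_0g)$. So \eqref{eq:first} yields
\begin{equation}\label{eq:near}
|\pi(\psi)|\le C\,\frac h{\hat\varepsilon}\,\|\psi\|_{H^{2d}} .
\end{equation}

\paragraph{Step 3: conclusion.}
Suppose first that $\varepsilon\ge1$. By \eqref{eq:near}, $\pi(f)$ is within $Ch$ of the uniform mean of $f$. The value $\mathsf B_\tau(f)$ is within $C/\tau\le Ch$ of the same mean, which proves the bound.

Now let $\varepsilon\le1$. The operator $\frac1{2d}\Delta+\frac1\tau\ip{Vx}{\nabla}$ is symmetric in $L^2(\mathsf B_\tau)$. Let $g$ be the mean-zero solution of
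\[
\frac1{2d}\Delta g+\frac1\tau\ip{Vx}{\nabla g}=f-\mathsf B_\tau(f).
\]
For $\tau\ge\tau_0$, the coefficients are bounded in every $C^k$, and the density of $\mathsf B_\tau$ is bounded above and below. The Poincar\'e inequality and elliptic regularity give $\|g\|_{C^{2d+4}}\le C$. Since $h=\varepsilon/\tau$, \eqref{eq:second} gives
\[
0=\pi(Pg-g)=\varepsilon\big(\pi(f)-\mathsf B_\tau(f)\big)+\varepsilon^2\pi(\mathcal Rg)+O(h^2+h\varepsilon).
\]
By \eqref{eq:near}, $|\pi(\mathcal Rg)|\le Ch/\varepsilon$. Dividing by $\varepsilon$, we obtain $|\pi(f)-\mathsf B_\tau(f)|\le C(h+h/\tau)\le C/L$.\qed

\end{document}
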